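# ADAPTIVE CLASSIFICATION WHEN THE NUISANCE PARAMETER CHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of $n$ independent observations is to be assigned to one of $m$ populations. The distributions are mutually absolutely continuous and depend on a nuisance parameter with $A$ values, which may change up to $K$ times at unknown moments. A procedure is adaptive if it has the error exponent of the Bayes rule that knows the whole nuisance sequence. We give an explicit necessary and sufficient condition for adaptation when $A^2-1\le K=o(n)$. For two populations the question is settled for every $K$: adaptation to one change is equivalent to adaptation to $o(n)$ changes, and adaptation to a positive proportion of changes is possible exactly when the likelihood ratio is free of the nuisance parameter.

Suppose that the condition holds strictly, that the likelihood ratios satisfy a moment assumption, and that for $m>2$ there are no degenerate ties between pairs of populations. We prove that the minimax ratio of the error probability to the Bayes error is then $(n/K)^{(\kappa+o(1))K/2}$ as $K$ and $n/K$ tend to infinity, with an explicit constant $\kappa$. We also find the exact exponent lost on the least favorable set of $e^{nR}$ nuisance sequences.

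Key words: Adaptive procedures, Chernoff information, incidental parameters, change points, penalized likelihood.

## 1. INTRODUCTION

Suppose that independent observations $x_1,\dots,x_n$ are to be assigned to one of $m$ populations with positive prior probabilities $\pi_1,\dots,\pi_m$. An observation from population $i$ has one of the densities $f_i^1,\dots,f_i^A$, the upper index being a nuisance parameter. Throughout, $m$ and $A$ are fixed, all densities are positive, and $f_i^\alpha$, $f_k^\alpha$ define different distributions when $i\ne k$. The dominating measure is omitted from integrals. Put

$$\psi_{ik}^{\alpha\beta}(s)=-\log\int (f_i^\alpha)^{1-s}(f_k^\beta)^s,\qquad 0\le s\le1 .$$

These functions are continuous and concave, and vanish at $0$ and $1$. They are strictly concave when $\alpha=\beta$ and $i\ne k$.

If the whole sample has one known nuisance value $\alpha$, the best error exponent is $c_\alpha=\min_{i\ne k}\max_s\psi_{ik}^{\alpha\alpha}(s)$. Rukhin (1984), continuing Rukhin (1982), proved that one procedure attains all these exponents if and only if for all $i\neq k$ and all $\alpha,\beta$ there is an $s$ with

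$$\psi_{ik}^{\alpha\beta}(s)\ge(1-s)c_\alpha+sc_\beta. \tag{1.1}$$

This answers the adaptation question of Stein (1956) for a finite structural parameter and a constant nuisance parameter.

The type of an experiment, or the state of a channel, need not stay constant during sampling. We therefore let observation $t$ have its own nuisance value $a_t$, as in Neyman and Scott (1948). For $a=(a_1,\dots,a_n)$ let $P_i^a$ have density $f_i^a=\prod_t f_i^{a_t}(x_t)$. For a possibly randomized procedure $\delta$ let $P_e^a(\delta)=\sum_i\pi_iP_i^a(\delta\ne i)$, and let $\delta_a$ be the Bayes rule for known $a$. The *price of adaptation* to a set $\Omega$ of sequences is

$$r_n(\Omega)=\inf_\delta\max_{a\in\Omega}\log\frac{P_e^a(\delta)}{P_e^a(\delta_a)} .$$

Let $N(a)$ be the number of *changes* of $a$, that is, of indices $t$ with $a_t\ne a_{t+1}$. Put $\Omega_n(K)=\{a:N(a)\le K\}$ and $r_n(K)=r_n(\Omega_n(K))$. An adaptive procedure for $K=K_n$ changes is said to exist if $r_n(K_n)=o(n)$. For $K=0$ this is Rukhin's notion.

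Section 2 gives the condition for adaptation when $A^2-1\le K=o(n)$, and shows that for $m=2$ a single change already decides the matter. The main result, Theorem 3, is the formula

$$r_n(K)=\Big(\frac{\kappa}{2}+o(1)\Big)K\log\frac nK,\qquad K\to\infty,\quad \frac nK\to\infty. \tag{1.2}$$

It holds under a strict form of the condition and two regularity assumptions. The lower bound in (1.2) needs none of these three, and for $m=2$ it shows that only trivial adaptation survives a positive frequency of changes. Theorem 5 gives, for every $m$ and every $R>0$, the exponential rate of the largest price over sets of $e^{nR}$ sequences. This includes unrestricted incidental parameters.

The ratio criterion is that of Feder and Merhav (2002). Their work, like that of Rukhin and Vajda (1995) on stochastic processes and of Li, Liu and Ying (2018) on separate families, mainly concerns a parameter common to the whole sample. For arbitrarily varying distributions, Fu and Shen (1998) and Brandão, Harrow, Lee and Peres (2020) found the best worst-case exponents, without a comparison to the Bayes rule of each sequence. Chen and Wang (2019) treated the case in which the frequencies of the nuisance values are known and their order is not. The cost of unknown change points in data compression was found by Merhav (1993). We know of no earlier existence criterion or sharp price for the present problem.

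Section 4 discusses the results and Section 5 gives two examples. Three lemmas are proved in the Appendix.

## 2. EXISTENCE OF ADAPTIVE PROCEDURES UNDER RARE CHANGES

For a probability vector $\lambda$ on $\{1,\dots,A\}$ define

$$c_{ik}(\lambda)=\max_s\sum_\alpha\lambda_\alpha\psi_{ik}^{\alpha\alpha}(s),\qquad c(\lambda)=\min_{i\ne k}c_{ik}(\lambda).$$

These functions are positive and Lipschitz. The maximizer $s_{ik}(\lambda)$ is unique and continuous in $\lambda$, and lies in $(0,1)$. We write $c(a)$, $c_{ik}(a)$, $s_{ik}(a)$ for the values at the frequency vector of $a$.

Following Rukhin, we use the weighted likelihoods $F_i^a=e^{nc(a)}f_i^a$, and denote the corresponding measures by the same symbols. By Lemma 1, $\log P_e^a(\delta_a)=-nc(a)+O(\log n)$ uniformly in $a$. Hence

$$r_n(\Omega)=\log\inf_\delta\max_{i,\ a\in\Omega}F_i^a(\delta\ne i)+O(\log n). \tag{2.1}$$

For a distribution $\omega$ on pairs $(\alpha,\beta)$, with marginals $\omega'$ and $\omega''$, put

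$$\Gamma_{ik}(\omega)=\max_s\Big\{\sum_{\alpha,\beta}\omega_{\alpha\beta}\psi_{ik}^{\alpha\beta}(s)-(1-s)c(\omega')-sc(\omega'')\Big\}.$$

If $\omega$ is the joint frequency distribution of two sequences $a$ and $b$, then

$$\int\min(F_i^a,F_k^b)\le\min_s\int(F_i^a)^{1-s}(F_k^b)^s=e^{-n\Gamma_{ik}(\omega)}. \tag{2.2}$$

Also, for $1\le K\le n$,

$$\log|\Omega_n(K)|\le K\log(en/K)+(K+1)\log A. \tag{2.3}$$

**Theorem 1.** *Let $A^2-1\le K_n=o(n)$. An adaptive procedure for $K_n$ changes exists if and only if*

$$\Gamma_{ik}(\omega)\ge0\quad\text{for all } i\ne k \text{ and all }\omega. \tag{2.4}$$

*Under (2.4), $r_n(\Omega)\le\log|\Omega|+O(\log n)$ for every set $\Omega$.*

**Proof.** Let $\delta$ choose the $i$ that maximizes $\max_{a\in\Omega}F_i^a$. Under (2.4), inequality (2.2) gives

$$F_i^a(\delta\ne i)\le\sum_{k\ne i}\sum_{b\in\Omega}\int\min(F_i^a,F_k^b)\le m|\Omega|.$$

With (2.1) and (2.3), this proves the last assertion and sufficiency.

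Suppose that $\Gamma_{ik}(\omega)<0$. By continuity we may take $\omega$ rational, with the same support and with common denominator $d$. For $n$ divisible by $d$, choose $a,b$ so that each pair $(\alpha,\beta)$ occupies $n\omega_{\alpha\beta}$ consecutive places. If $\omega$ has $q$ atoms, each sequence has at most $q-1$ changes. After rearrangement the sample consists of $n/d$ independent, identically distributed vectors. So Chernoff's theorem, stated in the Appendix, gives for every $\delta$

$$F_i^a(\delta\ne i)+F_k^b(\delta\ne k)\ge\int\min(F_i^a,F_k^b)=e^{-n\Gamma_{ik}(\omega)+o(n)}.$$

Thus there is no adaptive procedure for $q-1$ or more changes. Since $q\le A^2$, the theorem follows. ∎

When $m=2$ we write $\psi^{\alpha\beta}$ for $\psi_{12}^{\alpha\beta}$.

**Theorem 2.** *For $m=2$ the following are equivalent.*

*(i) An adaptive procedure exists for one change.*

*(ii) An adaptive procedure exists for $K_n$ changes whenever $K_n=o(n)$.*

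*(iii) For all $u,v\in[0,1]$ there is an $s\in[0,1]$ such that*

$$\psi^{\alpha\beta}(s)\ge(1-s)\psi^{\alpha\alpha}(u)+s\psi^{\beta\beta}(v)\quad\text{for all }\alpha,\beta. \tag{2.5}$$

**Proof.** Assume (i). By the preceding proof, $\Gamma_{12}(\omega)\ge0$ whenever $\omega$ has at most two atoms. Fix $u,v$, and let $h_{\alpha\beta}(s)$ be the left side of (2.5) minus the right side. It is concave and continuous. Since $c(\lambda)\ge\sum\lambda_\alpha\psi^{\alpha\alpha}(z)$ for every $z$, such an $\omega$ satisfies

$$\max_s\sum\omega_{\alpha\beta}h_{\alpha\beta}(s)\ge\Gamma_{12}(\omega)\ge0 .$$

By the minimax theorem, any two of the closed intervals $\{h_{\alpha\beta}\ge0\}$ intersect. They therefore have a common point, which is (iii).

Assume (iii). Given $\omega$, take $u=s_{12}(\omega')$ and $v=s_{12}(\omega'')$, and average (2.5) with weights $\omega_{\alpha\beta}$. This gives $\Gamma_{12}(\omega)\ge0$. The function $\Gamma_{21}$ is obtained from $\Gamma_{12}$ by transposing $\omega$, so (2.4) holds. The last assertion of Theorem 1 yields (ii), which contains (i). ∎

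**Corollary.** *Let $m=2$, and let all $\psi^{\alpha\alpha}$ have the same maximizer $s^*$. An adaptive procedure for $1\le K_n=o(n)$ changes exists if and only if (1.1) holds at $s=s^*$ for $(i,k)=(1,2)$ and all $\alpha,\beta$.*

Indeed, for $u=v=s^*$ the inequalities (2.5) with $\alpha=\beta$ force $s=s^*$. Conversely, $s^*$ then serves for all $u,v$.

## 3. THE PRICE OF ADAPTATION

Fix $i<k$ and $s\in(0,1)$. For $j\in\{i,k\}$ define

$$g_j^\alpha=e^{\psi_{ik}^{\alpha\alpha}(s)}f_j^\alpha,\qquad q^\alpha=(g_i^\alpha)^{1-s}(g_k^\alpha)^s,\qquad H_j^{\alpha\beta}(\theta)=\int q^\alpha\,\big(g_j^\beta/g_j^\alpha\big)^\theta .$$

Each $q^\alpha$ is a probability density. Each $H_j^{\alpha\beta}$ is convex and lower semicontinuous, and equals $1$ at $\theta=0$. Let $\theta_j$ be the largest $\theta\in[0,1]$ such that $H_j^{\alpha\beta}(\theta)\le1$ for all $\alpha,\beta$. Put

$$\kappa_{ik}(s)=\frac{1-s}{\theta_i}+\frac{s}{\theta_k}-1\ \in[0,\infty]. \tag{3.1}$$

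Let $\Lambda_{ik}=\{\lambda:c_{ik}(\lambda)=c(\lambda)\}$ be the set where $i,k$ is a hardest pair of populations. Let $\Lambda_{ik}^\circ$ be its interior within the open simplex. The constant in (1.2) is

$$\kappa=\sup\{\kappa_{ik}(s_{ik}(\lambda)):\ i<k,\ \lambda\in\Lambda_{ik}^\circ\}. \tag{3.2}$$

We shall use three assumptions.

* **(A1)** There is an $\eta>0$ such that $\Gamma_{ik}(\omega)\ge\eta\sum_{\alpha\ne\beta}\omega_{\alpha\beta}$ for all $i\ne k$ and all $\omega$.
* **(A2)** $\int f_i^\beta f_k^\alpha/f_i^\alpha<\infty$ for all $i,k,\alpha,\beta$.
* **(A3)** Each $\Lambda_{ik}$ is the closure of $\Lambda_{ik}^\circ$.

Assumption (A1) is the strict form of (2.4). In the setting of the Corollary it holds when the inequalities there are strict for $\alpha\ne\beta$. Assumption (A2) is automatic on a finite sample space, and (A3) is automatic for $m=2$.

**Theorem 3.** *Let $K\to\infty$ and $\ell=\log(n/K)\to\infty$. Then*

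$$\liminf\frac{r_n(K)}{K\ell}\ge\frac\kappa2 .$$

*If (A1)–(A3) hold, then $\kappa\le1$ and $r_n(K)/(K\ell)\to\kappa/2$.*

**Proof.** The lower bound is Lemma 2. Assume (A1)–(A3).

*Step 1: a local inequality.* Call the pair under consideration $1,2$. Take $\lambda\in\Lambda_{12}^\circ$, $s=s_{12}(\lambda)$ and $\alpha\ne\beta$. Form $\omega$ by putting $\lambda$ on the diagonal and moving a small mass $\varepsilon$ from $(\beta,\beta)$ to $(\alpha,\beta)$. Then $\omega''=\lambda$ and

$$c(\omega')=c_{12}(\omega')\ge c(\lambda)+\varepsilon\big(\psi^{\alpha\alpha}(s)-\psi^{\beta\beta}(s)\big).$$

If $z$ is a maximizer in $\Gamma_{12}(\omega)$, (A1) gives

$$\eta\varepsilon\le\Big[\sum_\gamma\lambda_\gamma\psi^{\gamma\gamma}(z)-c(\lambda)\Big]+\varepsilon\Big[\psi^{\alpha\beta}(z)-\psi^{\beta\beta}(z)-(1-z)\big(\psi^{\alpha\alpha}(s)-\psi^{\beta\beta}(s)\big)\Big].$$

The first bracket is nonpositive and must tend to zero with $\varepsilon$, so $z\to s$. Hence $\psi^{\alpha\beta}(s)-(1-s)\psi^{\alpha\alpha}(s)-s\psi^{\beta\beta}(s)\ge\eta$. Equivalently,

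$$H_1^{\beta\alpha}(1-s)=H_2^{\alpha\beta}(s)=\int(g_1^\alpha)^{1-s}(g_2^\beta)^s\le e^{-\eta}. \tag{3.3}$$

Thus $\theta_1\ge1-s$ and $\theta_2\ge s$, and so $\kappa\le1$.

Up to a factor continuous in $(s,\theta)$, $H_1^{\alpha\beta}(\theta)$ is the integral of

$$f_1^\alpha\,(f_2^\alpha/f_1^\alpha)^s(f_1^\beta/f_1^\alpha)^\theta\le f_1^\alpha(1+f_2^\alpha/f_1^\alpha)(1+f_1^\beta/f_1^\alpha).$$

By (A2) it is jointly continuous in $(s,\theta)$, and so is $H_2^{\alpha\beta}$. Consequently $\theta_1,\theta_2$ are upper semicontinuous in $s$. By (A3), both (3.3) and the bound $\kappa_{12}(s_{12}(\lambda))\le\kappa$ extend to every $\lambda\in\Lambda_{12}$.

*Step 2: the procedure.* Fix $\varepsilon>0$. By Step 1, Lemma 3 applies at $s_{ik}(\lambda)$ for each $\lambda\in\Lambda_{ik}$. So $\Lambda_{ik}$ is covered by finitely many open balls, each carrying a test $\varphi$ between $i$ and $k$ with the following property. If $a\in\Omega_n(K)$ has its frequency vector in the concentric ball of twice the radius, then

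$$F_j^a(\varphi\ne j)\le\exp\{(\kappa+\varepsilon)K\ell/2+O(K)\},\qquad j=i,k. \tag{3.4}$$

Write $\Omega=\Omega_n(K)$ and $T=(nK\ell)^{1/2}$. Then $\log|\Omega|=o(T)$ and $T=o(n)$. Let $\hat a_j$ maximize $F_j^b$ over $b\in\Omega$, and let $L_j$ be the maximum. Call $j$ a *contender* if $L_j\ge e^{-T}\max_kL_k$.

Compare each two contenders $i<k$ by the test of the first ball that contains the frequency vector of $\hat a_i$. If there is no such ball, decide between them arbitrarily. Let $\delta$ select the contender that wins all its comparisons, if there is one, and any population otherwise.

*Step 3: its error.* Let $(i,a)$ be true. By (2.4), any maximizer $s$ in $\Gamma_{ik}(\omega)$ satisfies $\sum\omega_{\alpha\beta}\psi_{ik}^{\alpha\beta}(s)\ge\min c>0$. It therefore exceeds a fixed $s_*>0$. Markov's inequality and (2.2) give

$$F_i^a(i\text{ is not a contender})\le\sum_{k\ne i}\sum_{b\in\Omega}F_i^a(F_k^b>e^TF_i^a)\le m|\Omega|e^{-s_*T}\to0 .$$

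Next consider the event that $i$ and $k$ are contenders, $\hat a_i=a'$ and $\hat a_k=b$. On it $F_i^a\le F_i^{a'}\le e^TF_k^b$. Its $F_i^a$-measure is thus at most

$$e^T\min\Big\{\int\min(F_i^a,F_k^b),\ \int\min(F_i^{a'},F_k^b)\Big\}. \tag{3.5}$$

Let $d$ denote Hamming distance. By (A1) and (2.2), the pairs $(a',b)$ with $d(a,b)>2T/\eta$ or $d(a',b)>2T/\eta$ contribute at most $|\Omega|^2e^{-T}\to0$. For the remaining pairs, the frequency vectors of $a,a',b$ differ by $o(1)$.

Outside the balls, $c_{ik}-c$ is bounded away from zero. So if no ball is selected, then $c_{ik}(a)-c(a)\ge\varepsilon'$ for a fixed $\varepsilon'>0$ and all large $n$. Using $s=s_{ik}(a)$ in (2.2), we bound (3.5) by $e^{-n\varepsilon'+O(T)}$, and the sum over $(a',b)$ again tends to zero.

If a ball is selected, its double contains the frequency vector of $a$, and (3.4) applies. Summing over $k$ and over the finitely many such balls, we obtain

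$$F_i^a(\delta\ne i)\le\exp\{(\kappa+\varepsilon)K\ell/2+O(K)\}$$

uniformly in $(i,a)$. Since $K\to\infty$ and $\ell\to\infty$, we have $\log n=o(K\ell)$. The theorem now follows from (2.1). ∎

**Theorem 4.** *Let $\limsup K_n/n>0$. If an adaptive procedure exists, then $f_k^\alpha/f_i^\alpha$ is almost everywhere free of $\alpha$ for every pair with $\Lambda_{ik}^\circ\ne\emptyset$. There is always at least one such pair. For $m=2$ this condition is also sufficient, and the price is then zero.*

**Proof.** Finitely many closed sets $\Lambda_{ik}$ cover the simplex, so one has interior points. Take $\lambda\in\Lambda_{ik}^\circ$ and $s=s_{ik}(\lambda)$.

Suppose that $\kappa_{ik}(s)>0$. By Lemma 2, $r_n(K)/(K\ell)$ is bounded away from zero once $K$ and $n/K$ are both large enough. Take $K=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ small. Since $r_n$ is monotone in $K$, we get $\limsup r_n(K_n)/n>0$.

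Adaptation therefore requires $\theta_i=\theta_k=1$. Then Hölder's inequality gives

$$1\ge H_i^{\alpha\beta}(1)^{1-s}H_k^{\alpha\beta}(1)^s\ge\int q^\alpha\,(g_i^\beta/g_i^\alpha)^{1-s}(g_k^\beta/g_k^\alpha)^s=\int q^\beta=1 .$$

So the ratios $g_i^\beta/g_i^\alpha$ and $g_k^\beta/g_k^\alpha$ are proportional, and both have mean one under $q^\alpha$. They coincide, which is the assertion. If $m=2$ and the likelihood ratio is free of $\alpha$, then $\delta_a$ does not depend on $a$. ∎

We turn to general sets of sequences. Let $D(\cdot\|\cdot)$ denote Kullback–Leibler information and $I$ mutual information. Consider random elements $(U,\alpha,\beta,X)$, where $U$ has finitely many values, $\alpha,\beta$ are nuisance values with distributions $\lambda,\nu$, and $X$ lies in the sample space. Put

$$D_i=E\,D(P_{X|U,\alpha}\,\|\,f_i^\alpha),\qquad D_k'=E\,D(P_{X|U,\beta}\,\|\,f_k^\beta),$$

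$$\Delta(R)=\max_{i\ne k}\ \sup\ \min\{c(\lambda)-D_i,\ c(\nu)-D_k'\}.$$

The supremum is over all joint distributions with $I(\alpha;X|U)\le R$ and $I(\beta;X|U)\le R$.

**Theorem 5.** *For every $R>0$,*

$$\lim_{n\to\infty}\frac1n\max_{|\Omega|\le e^{nR}}r_n(\Omega)=\Delta(R).$$

*In particular, the price for unrestricted nuisance sequences is $n\Delta(\log A)+o(n)$.*

The first half of the proof conditions on the past, as Gossner and Vieille (2002) do for players with limited randomness. The second half uses the covering argument of Wyner (1975).

**Proof.** *Upper bound.* By the minimax theorem, the infimum in (2.1) is the Bayes risk of some prior $w$ on pairs $(i,a)$. It is at most $\sum_{i<k}\int\min(M_i,M_k)$, where $M_i=\sum_aw(i,a)F_i^a$. Split each $M_i$ according to frequency vectors, of which there are at most $(n+1)^A$. This gives

$$r_n(\Omega)\le\log Z+O(\log n),\qquad Z=\int\min\big(e^{nc(\lambda)}\bar f_i,\ e^{nc(\nu)}\bar f_k\big)$$

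for some $i\ne k$, $\lambda$ and $\nu$. Here $\bar f_i$ is a probability mixture of the $f_i^a$ over $a\in\Omega$ with frequency vector $\lambda$, and $\bar f_k$ is a similar mixture for $\nu$.

Let $X^n=(X_1,\dots,X_n)$ have as its density the last integrand divided by $Z$. Given $X^n$, draw $a$ and $b$ from the posterior distributions of the two mixtures. By the chain rule and convexity,

$$nc(\lambda)-\log Z\ge D(P_{X^n}\|\bar f_i)\ge E\,D(P_{X^n|a}\|f_i^a)\ge\sum_tE\,D(P_{X_t|a_t,X^{t-1}}\|f_i^{a_t}),$$

$$nR\ge I(a;X^n)\ge\sum_tI(a_t;X_t|X^{t-1}).$$

The same inequalities hold for $(k,b,\nu)$. Choose $t$ uniformly at random, and put $U=(t,X^{t-1})$, $\alpha=a_t$, $\beta=b_t$, $X=X_t$. The quantities $\lambda,\nu,D_i,D_k'$ and the two informations form the mean of an integrable vector function of $U$. By Carathéodory's theorem, $U$ can be replaced by a variable with finitely many values without changing them. Hence $\log Z\le n\Delta(R)$.

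*Lower bound.* Take an admissible distribution with $D_i,D_k'$ finite. We may assume that both informations are below some $R'<R$. Indeed, one can give small probability to a new value of $U$ at which $\alpha=\beta=1$ and $X$ has density proportional to $(f_i^1f_k^1)^{1/2}$.

Let $u$ consist of $n$ independent copies of $U$. Given $u$, draw $M=\lfloor e^{nR}/2\rfloor$ independent sequences $a$ from $\prod_tP_{\alpha|U=u_t}$, and $M$ sequences $b$ from $\prod_tP_{\beta|U=u_t}$. These form $\Omega$. Let $V_u$ and $V_{u,a}$ be the corresponding products of conditional laws of $X$.

Given $u$ and the sample point, $dV_{u,a}/dV_u$ has mean one over $a$. Under $V_u$, its part on the set where it exceeds $e^{nR'}$ has expectation $o(1)$, by the law of large numbers. The remaining part has second moment at most $e^{nR'}$. Therefore

$$E\Big\|M^{-1}\sum_aV_{u,a}-V_u\Big\|_1\le(e^{nR'}/M)^{1/2}+o(1)\to0 .$$

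Let $B_a$ be the event that $c(a)\ge c(\lambda)-\varepsilon$ and $\log(dV_{u,a}/dP_i^a)\le n(D_i+\varepsilon)$. The law of large numbers also gives $E\,M^{-1}\sum_aV_{u,a}(B_a^c)\to0$. Both statements have analogues for $b$. Fix a realization in which all four quantities are below $1/10$.

Every $\delta$ has $V_u(\delta\ne i)\ge1/2$ or $V_u(\delta\ne k)\ge1/2$. In the first case some $a\in\Omega$ satisfies $V_{u,a}(\{\delta\ne i\}\cap B_a)\ge0.3$, whence

$$F_i^a(\delta\ne i)\ge0.3\exp\{n(c(\lambda)-D_i-2\varepsilon)\}.$$

The second case is symmetric, and (2.1) completes the proof. ∎

## 4. DISCUSSION

For two populations there are three regimes. With no changes, the criterion is (1.1). With any number of changes from one up to $o(n)$, it is (2.5). With a positive proportion of changes, the likelihood ratio must be free of the nuisance parameter. Example 2 shows that the three regimes are distinct.

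The proof of (1.2) identifies a least favorable behavior of the nuisance parameter. It makes about $K/2$ excursions, each using two changes and each of length of order $\log(n/K)$. These are short enough to be imitated by chance fluctuations elsewhere in the sample. In data compression the cost of an unknown change point is, to first order, the logarithm of the number of its possible positions (Merhav 1993). In classification the cost also depends on the distributions, through the roots $\theta_j$.

The test in Lemma 3 maximizes a likelihood with a penalty for each change, a device familiar from Yao (1988). The penalty here is close to $\log(n/K)/(2\theta_j)$, so it depends on the model and may differ between the populations. In the setting of the Corollary, under (A1) and (A2), this test alone comes within any prescribed $\varepsilon$ of the constant $\kappa$. Dynamic programming computes it in $O(nA)$ operations.

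Some questions remain open. If (2.4) holds but one of (A1)–(A3) fails, Theorems 1 and 3 only place the limit points of $r_n(K)/(K\ell)$ between $\kappa/2$ and $1$. The sharp price for bounded $K$ is not determined, and the procedure of Theorem 3 uses the bound $K$. For $m>2$, Theorem 4 gives only a necessary condition.

## 5. EXAMPLES

In both examples $m=2$, the priors are equal, and $s^*=1/2$.

**1.** A binary message is repeated over a symmetric channel with error probability $p_\alpha\in(0,1/2)$, the $p_\alpha$ being distinct. For constant $\alpha$ the majority vote is the Bayes rule, so $r_n(0)=0$. Put $z_\alpha=\frac12\log((1-p_\alpha)/p_\alpha)$. Then

$$\psi^{\alpha\beta}(1/2)-\frac{c_\alpha+c_\beta}2=-\log\cosh\frac{z_\alpha-z_\beta}2 .$$

By the Corollary, a single change always destroys adaptation.

The loss can be evaluated. By symmetry, the last expression equals $\Gamma_{12}(\omega)$ when $\omega$ is uniform on $(\alpha,\beta)$ and $(\beta,\alpha)$. On the other hand, Markov's inequality shows that the majority vote has $F_i^a(\delta\ne i)\le\prod_t\cosh(z-z_{a_t})$ for every $z\ge0$. Take $z$ midway between the extreme $z_\alpha$. Together with the lower bound in the proof of Theorem 1, this gives, for every $K_n\ge1$,

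$$\frac{r_n(K_n)}n\to\log\cosh\frac{\max z_\alpha-\min z_\alpha}2 .$$

Here one change costs as much in the exponent as unrestricted variation.

**2.** Let the populations be normal with means $-\xi$ and $\xi$, where $\xi\neq0$, and let the nuisance parameter select one of the distinct variances $v_\alpha$. For constant variance the sign of the sample mean is the Bayes rule, so again $r_n(0)=0$. We have $c_\alpha=\xi^2/(2v_\alpha)$. With $v=v_\alpha$ and $w=v_\beta$,

$$\psi^{\alpha\beta}(1/2)=\frac{\xi^2}{v+w}+\frac12\log\frac{v+w}{2\sqrt{vw}} .$$

Adaptation to $1\le K_n=o(n)$ changes is therefore possible if and only if every two variances satisfy

$$\xi^2\le\frac{2vw(v+w)}{(v-w)^2}\log\frac{v+w}{2\sqrt{vw}} . \tag{5.1}$$

Thus it is possible for weak signals and impossible for strong ones. By Theorem 4 it is never possible for a positive proportion of changes.

If (5.1) is strict, then (A1)–(A3) hold and $\kappa=1/\theta-1$. Here $\theta$ is the largest number in $[0,1]$ such that, for every ordered pair of variances and $z=v/w$,

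$$\theta^2\xi^2(z-1)^2/v\le(1-\theta+\theta z)\big[\log(1-\theta+\theta z)-\theta\log z\big].$$

For the variances $1$ and $4$ the bound in (5.1) is $.992$, and one finds the following values.

| $\xi^2$ | .079 | .214 | .462 | .723 |
|---|---|---|---|---|
| $\kappa$ | .10 | .25 | .50 | .75 |

## APPENDIX

We use the theorem of Chernoff (1952) in two forms. If $S_L$ is a sum of $L$ independent copies of $Y$, then $\Pr(S_L\ge Ly)^{1/L}\to\inf_{z\ge0}e^{-zy}Ee^{zY}$. Consequently, for positive integrable $F$ and $G$,

$$\Big(\int\min(F^{\otimes L},G^{\otimes L})\Big)^{1/L}\to\min_{0\le s\le1}\int F^{1-s}G^s .$$

Below, the two populations under consideration are called $1$ and $2$, and $g_j^a=\prod_tg_j^{a_t}(x_t)$. Let $J\subset(0,1)$ be a compact interval whose interior contains all $s_{12}(\lambda)$. The first lemma is a standard estimate in the manner of Bahadur and Ranga Rao (1960).

**Lemma 1.** *There is a constant $C$ such that the following holds for all large $n$, all $a$ and all $y_1,y_2>0$. If $\int(y_1f_1^a)^{1-s}(y_2f_2^a)^s$ attains its minimum over $[0,1]$ at a point $s\in J$, then*

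$$\int\min(y_1f_1^a,y_2f_2^a)\ge e^{-C}n^{-1/2}\int(y_1f_1^a)^{1-s}(y_2f_2^a)^s .$$

*In particular, $\log P_e^a(\delta_a)=-nc(a)+O(\log n)$ uniformly in $a$.*

**Proof.** Let $W=\log(y_2f_2^a/(y_1f_1^a))$. The ratio of the two integrals is $E\min(e^{-sW},e^{(1-s)W})$ under $\prod_tq^{a_t}$. Under this law $W$ has mean zero, by the choice of $s$. Its independent summands have variances bounded away from zero and bounded third absolute central moments, uniformly for $s\in J$. By the Berry–Esseen theorem, $\Pr(|W|\le C)\ge n^{-1/2}$ for a sufficiently large $C$. This proves the inequality.

With $y_1=y_2=1$ and a hardest pair, it bounds the Bayes error from below. The upper bound is $P_e^a(\delta_a)\le\sum_{i<k}\int\min(f_i^a,f_k^a)\le m^2e^{-nc(a)}$. ∎

The next proof hides short intervals at random positions, as in detection problems (Arias-Castro, Donoho and Huo 2005). Their length comes from the law of Erdős and Rényi (1970).

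**Lemma 2.** *Let $\lambda\in\Lambda_{12}^\circ$ and $s=s_{12}(\lambda)$. If $K\to\infty$ and $\ell\to\infty$, then $\liminf r_n(K)/(K\ell)\ge\kappa_{12}(s)/2$.*

**Proof.** Let $a^0$ be a sequence each of whose halves consists of $A$ runs, of lengths $n\lambda_\alpha/2+O(1)$. Let $Q$ have density $\prod_tq^{a_t^0}$. For $j=1,2$ we construct a prior $w_j$ on $\Omega_n(K)$. If $\theta_j=1$, put $\zeta_j=1$ and concentrate $w_j$ at $a^0$.

Otherwise choose any $\zeta=\zeta_j\in(\theta_j,1)$, and then $\alpha,\beta$ with $H_j^{\alpha\beta}(\zeta)>1$. Consider $Y=\log(g_j^\beta/g_j^\alpha)$ under $q^\alpha$. Truncate $Y$ from above at a level so high that the logarithmic moment generating function $\chi$ of the truncated variable still has $\chi(\zeta)>0$. Then $y=\chi'(\zeta)\ge\chi(\zeta)/\zeta>0$. Put

$$M=\lfloor n/(K\ell^2)\rfloor,\qquad L=\lceil(\log M)/(\zeta y)\rceil .$$

By Chernoff's theorem, a sum $S$ of $L$ copies of $Y$ satisfies

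$$\Pr(S\ge Ly)\ge\exp\{L(\chi(\zeta)-\zeta y+o(1))\}.$$

Hence $M\Pr(S\ge Ly)\to\infty$. The largest of $M$ independent such sums is thus at least $(\log M)/\zeta$ with probability tending to one.

Inside the $\alpha$-run of the first half of $a^0$, mark $\lfloor K/2\rfloor-A$ disjoint cells, each made of $M$ slots of length $L$. They fit, since their total length is $O(n/\ell)$. Under $w_j$ the cells are treated independently. With probability $1/2$ a cell is left alone. Otherwise $\alpha$ is replaced by $\beta$ on one uniformly chosen slot. The resulting sequences have at most $K$ changes, and

$$\sum_aw_j(a)g_j^a=G_j\,g_j^{a^0},\qquad G_j=\prod_{\text{cells}}\Big(\frac12+\frac1{2M}\sum_{\text{slots}}e^{S}\Big),$$

where $S$ is the sum of $Y$ over the slot. Each factor is at least $1/2$. With $Q$-probability tending to one, it is at least $M^{1/\zeta-1}/2$. Also $\log M\sim\ell$. By Markov's inequality for the number of failing cells, there are numbers

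$$\gamma_j=(1/\zeta_j-1+o(1))K\ell/2$$

with $Q(\log G_j\ge\gamma_j)\to1$. If $\theta_j=1$, take $G_j=1$ and $\gamma_j=0$.

A sequence $a$ charged by $w_j$ differs from $a^0$ in $O(K\ell)=o(n)$ places. Since $\lambda\in\Lambda_{12}^\circ$, eventually $c(a)=c_{12}(a)$, and hence $F_j^a\ge g_j^a$. For every $\delta$, therefore,

$$2\max_{j,a}F_j^a(\delta\ne j)\ge\int\min\big(G_1g_1^{a^0},G_2g_2^{a^0}\big). \tag{6.1}$$

Write $g_j^{a^0}=\bar g_j\tilde g_j$ for the factors belonging to the two halves. Under $Q$, the first half has density $\bar g_1^{1-s}\bar g_2^s$, and $\log(\bar g_2/\bar g_1)$ has mean $O(1)$ and variance $O(n)$. So there is an event $B$, depending on the first half only, with $Q(B)\ge1/2$, on which $\log G_j\ge\gamma_j$ for both $j$ and $\log(\bar g_2/\bar g_1)=O(\sqrt n)$.

Fix a point of $B$. Put $y_j=e^{\gamma_j}\bar g_j$ and

$$\phi(z)=\log\int(y_1\tilde g_1)^{1-z}(y_2\tilde g_2)^z,$$

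the integral being over the second half. Then $e^{\phi(s)}=y_1^{1-s}y_2^s$ and $\phi'(s)=O(\sqrt n+K\ell)=o(n)$. On $J$, $\phi''$ exceeds a constant multiple of $n$. The minimum of $\phi$ is thus attained in $J$, and it is at least

$$\phi(s)-O\big(1+(K\ell)^2/n\big)=\phi(s)-o(K\ell).$$

Apply Lemma 1 to the second half and integrate over $B$. Since $\log n=o(K\ell)$, the right side of (6.1) is at least

$$\exp\{(1-s)\gamma_1+s\gamma_2-o(K\ell)\}=\exp\Big\{\Big(\frac{1-s}{\zeta_1}+\frac s{\zeta_2}-1+o(1)\Big)\frac{K\ell}2\Big\}.$$

Now use (2.1) and let $\zeta_j\downarrow\theta_j$. ∎

The last proof sums over intervals of disagreement, as in Peierls' contour argument in statistical mechanics.

**Lemma 3.** *Assume (A2). Let the functions $H_j^{\alpha\beta}$ formed at $s_0\in(0,1)$ satisfy $H_1^{\alpha\beta}(1-s_0)<1$ and $H_2^{\alpha\beta}(s_0)<1$ for all $\alpha\ne\beta$. For every $\varepsilon>0$ there are a neighborhood of $s_0$ and tests $\varphi$ such that, as $\ell\to\infty$,*

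$$P_j^a(\varphi\ne j)\le\exp\{-nc_{12}(a)+(\kappa_{12}(s_0)+\varepsilon)K\ell/2+O(K)\},\qquad j=1,2,$$

*uniformly over $a\in\Omega_n(K)$ with $s_{12}(a)$ in this neighborhood.*

**Proof.** Form $g_j^\alpha$ and $\theta_j$ at $s_0$. By the continuity shown in Step 1 of Theorem 3, $\theta_1>1-s_0$ and $\theta_2>s_0$. Choose $\zeta_1\in(1-s_0,\theta_1)$ and $\zeta_2\in(s_0,\theta_2)$ close to the right endpoints. By convexity, $H_j^{\alpha\beta}(\zeta_j)<1$ for $\alpha\ne\beta$. Put

$$\tau_j=\frac{\ell}{2\zeta_j},\qquad \gamma_j=(1-\zeta_j)\tau_jK,\qquad S_j(b)=\log g_j^b-\tau_jN(b).$$

The test $\varphi$ chooses the $j$ with the larger value of $\gamma_j+\max_bS_j(b)$, where the maximum is over all sequences $b$.

By symmetry it suffices to treat $j=1$. Fix $a$ and put

$$s=s_{12}(a),\qquad u=\zeta_1-1+s,\qquad \kappa'=\frac{1-s}{\zeta_1}+\frac s{\zeta_2}-1 .$$

In a small neighborhood of $s_0$ we have $0\le u\le s\le\zeta_2$. Moreover $\kappa'$ is bounded away from zero there, and is at most $\kappa_{12}(s_0)+\varepsilon$.

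*Clusters.* Let $E_b$ be the event that $b$ maximizes $S_2$ and $\gamma_2+S_2(b)\ge\gamma_1+\max S_1$. These events cover $\{\varphi\ne1\}$. Split $\{t:b_t\ne a_t\}$ into maximal intervals $I$, called clusters. Let $N_I(a)$ and $N_I(b)$ count the changes on the pairs $(t,t+1)$ that meet $I$. Distinct clusters involve disjoint sets of such pairs. So replacing $a$ by $b$ on $I$ increases $S_j$ by

$$Z_j(I)=\sum_{t\in I}\log\frac{g_j^{b_t}(x_t)}{g_j^{a_t}(x_t)}-\tau_j\big(N_I(b)-N_I(a)\big),$$

whichever of $a,b$ is used on the other clusters. On $E_b$ we therefore have

$$Z_2(I)\ge0\ \text{ for all } I,\qquad S_2(b)=S_2(a)+\sum_IZ_2(I),\qquad \max S_1\ge S_1(a)+\sum_IZ_1(I)^+ .$$

Call $I$ *free* if $N_I(a)=0$ and $I$ contains neither $1$ nor $n$. Otherwise call it *tied*. We bound $sZ_2(I)-sZ_1(I)^+$ by $\zeta_2Z_2(I)$ on free clusters, and by $sZ_2(I)-uZ_1(I)$ on tied clusters. On $E_b$ this gives

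$$0\le s\big[\gamma_2-\gamma_1+S_2(a)-S_1(a)\big]+\sum_{\rm free}\zeta_2Z_2(I)+\sum_{\rm tied}\big[sZ_2(I)-uZ_1(I)\big]. \tag{6.2}$$

Thus $P_1^a(E_b)$ is at most the expectation of the exponential of the right side.

*The random terms.* We have

$$S_2(a)-S_1(a)=\log(f_2^a/f_1^a)+(\tau_1-\tau_2)N(a).$$

The factor $(f_2^a/f_1^a)^s$ turns $f_1^a$ into $e^{-nc_{12}(a)}\prod_tq^{a_t}$, with $q^\alpha$ formed at $s$. A place with $(a_t,b_t)=(\alpha,\beta)$ in a free or a tied cluster then contributes, respectively,

$$\int q^\alpha(g_2^\beta/g_2^\alpha)^{\zeta_2}\qquad\text{or}\qquad\int q^\alpha(g_2^\beta/g_2^\alpha)^s(g_1^\beta/g_1^\alpha)^{-u}.$$

Up to factors tending to one as $s\to s_0$, these equal $H_2^{\alpha\beta}(\zeta_2)$ and $H_1^{\beta\alpha}(\zeta_1)$ formed at $s$. By continuity, all of them are at most some $\rho<1$ in a small neighborhood of $s_0$.

*The penalties.* Note that $\zeta_2\tau_2=\ell/2$ and $s\tau_2-u\tau_1=\kappa'\ell/2>0$. Since $\sum_IN_I(a)\le N(a)\le K$, the terms of (6.2) that count changes of $a$ add up to at most

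$$\big[s(\tau_1-\tau_2)+s\tau_2-u\tau_1\big]N(a)=(1-\zeta_1)\tau_1N(a)\le\gamma_1 .$$

Also $\gamma_1+s(\gamma_2-\gamma_1)=\kappa'K\ell/2$. Therefore

$$P_1^a(E_b)\le e^{-nc_{12}(a)+\kappa'K\ell/2}\prod_{\rm free}\rho^{|I|}e^{-\ell N_I(b)/2}\prod_{\rm tied}\rho^{|I|}e^{-\kappa'\ell N_I(b)/2}. \tag{6.3}$$

*Summation over $b$.* A sequence $b$ is determined by its clusters and the words it carries on them. So the sum over $b$ of the two products in (6.3) is at most $e^\Sigma$, where $\Sigma$ is the sum of the individual factors over all intervals and all admissible words.

There are at most $n$ free intervals of length $L$, and $b$ changes at both ends of each. There are at most $(K+2)(L+1)$ tied intervals of length $L$. Hence

$$\Sigma\le A\sum_{L\ge1}\rho^L\Big[ne^{-\ell}\big(1+Ae^{-\ell/2}\big)^{L-1}+(K+2)(L+1)\big(1+Ae^{-\kappa'\ell/2}\big)^{L-1}\Big].$$

Since $ne^{-\ell}=K$, $\rho<1$ and $\ell\to\infty$, this is $O(K)$. ∎
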